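# Exact Minimax Constants in Low and High Dimension for Gradients of Bounded Simulators with Exponential Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimally tuned central finite difference estimators, including the correlation-induced estimator of Liang, Liu and Zhang, have mean squared error (MSE) of order $n^{-2/3}$ with $n$ simulation runs. We determine how far this can be improved when, as in their queueing example, the $d$ parameters only scale exponential inputs that the experimenter cannot see. Suppose that each parameter is the log-mean of a fixed number $N$ of inputs, outputs lie in $[-1,1]$, runs are independent, and $L=\log(n/d^{3/2})\to\infty$. The minimax MSE over all sequential procedures is then asymptotic to $dL^2/(\pi^2n)$ if $d/L\to0$, and to $\frac4{3\pi}\sqrt{2N(N+1)}\,(dL)^{3/2}/n$ if $d/L\to\infty$. Between these regimes we determine its order. The second constant comes from an explicitly solvable free boundary problem. Neither constant requires pilot samples. For $d=1$, unlimited use of common random numbers within each of $n$ replications lowers the asymptotic minimax MSE by at most 19%.

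## 1 Introduction

Finite difference (FD) methods estimate a gradient from the outputs of a simulator alone. The central FD (CFD) estimator balances bias against variance through one perturbation size, and its best MSE has order $n^{-2/3}$. Liang, Liu and Zhang (2024) estimate this size from pilot samples and then recycle the samples. The resulting correlation-induced estimator (Cor-CFD) keeps the rate and can improve the constant. With several parameters, they treat one coordinate at a time.

The rate $n^{-2/3}$ is minimax when one knows only a third-order smoothness bound (Lam, Li and Zhang, 2021). The queue on which Cor-CFD is tested has more structure, because its parameters are the rates of exponential inputs. A user can know this without knowing the simulator's logic or seeing the inputs. If the inputs were visible, the likelihood ratio (LR) method would give an MSE of order $1/n$. Indeed, the reference derivative in that experiment comes from the LR method.

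In this paper, we ask how much of the gap between $n^{-2/3}$ and $1/n$ can be closed from outputs alone. We allow any pilot stages, any transformation of samples and any perturbation directions.

### 1.1 Main Contributions

Fix the number $N$ of inputs per parameter, and let $L=\log(n/d^{3/2})\to\infty$. Outputs lie in $[-1,1]$ unless stated otherwise.

1. *We find the exact minimax constant on both sides of a transition at $d\asymp L$.* With independent runs, the minimax MSE is asymptotic to
$$\frac{dL^2}{\pi^2n}\quad(d/L\to0),\qquad\qquad \frac{4\sqrt{2N(N+1)}}{3\pi}\,\frac{(dL)^{3/2}}{n}\quad(d/L\to\infty).$$
For $d\asymp L$ we obtain the order but not the constant. In the first regime, perturbing one coordinate at a time costs a factor asymptotic to $d$.

2. *We approach both constants with linear estimators that need no pilot stage.* A variant achieves the same order for unbounded outputs with locally bounded second moments, such as system times in a queue.

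3. *We bound the benefit of common random numbers (CRNs).* For $d=1$, suppose that each of $n$ replications reveals its output at every parameter value. The minimax MSE is still at least $8/\pi^2-o(1)$ times its value with $n$ independent runs.

### 1.2 Literature Review

Optimal CFD rates go back to Fox and Glynn (1989) and Zazanis and Suri (1993). Lam, Zhang and Zhang (2023) improve constants by weighting. Li, Lam and Peng (2026) match the oracle CFD with a negligible pilot, and they also use an $M/M/1$ example. The closest minimax study is Lam, Li and Zhang (2021), whose bounds for nonlinear estimators concern fixed designs and leave a constant gap. The CFD results in these works all have order $n^{-2/3}$.

Higher-order differences approach the rate $1/n$ as smoothness increases (Fabian, 1967; Polyak and Tsybakov, 1990). Loginov et al. (2026) find the sharp dimension dependence for strongly convex optimization at each finite smoothness order, including $d^{3/2}$ for some Hilbert–Schmidt classes. Logarithmic factors with exact constants are known for analytic functions in Gaussian white noise (Golubev, Levit and Tsybakov, 1996). In our problem the design is free, the dimension may grow, and all smoothness comes from the input law. To our knowledge, the constants above and the CRN bound are new.

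Several tools are borrowed. Our estimators combine simultaneous perturbation (Spall, 1992, 1997) with the Riesz–Boas differentiation formula (Boas, 1954). The lower bounds use the van Trees inequality (Gill and Levit, 1995). Matching linear estimators to extremal functions follows Donoho and Liu (1991), and Polyanskiy, Suresh and Wu (2017) use complex analysis for this purpose. Obstacle problems for such extremal functions belong to weighted potential theory (Saff and Totik, 1997). Extending a local holomorphic function by a cutoff and Hörmander's estimate is also a known technique (see, e.g., Tian, 1990).

### 1.3 Organization

Section 2 defines the model. Section 3 constructs the estimators, and Section 4 establishes their optimality. Section 5 treats CRNs, and Section 6 concludes. The proofs are in the appendices.

## 2 Background

Let $E_{ij}$, for $i\le d$ and $j\le N$, be independent standard exponential variables. Let $V$ collect all other randomness, independent of them. A *simulator* is a measurable map $\Phi$, with output and mean
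$$Y(\theta)=\Phi\big((e^{\theta_i}E_{ij})_{i,j},V\big),\qquad \alpha(\theta)=\mathbb EY(\theta),\qquad\theta\in\mathbb R^d.$$
Neither $\Phi$ nor the law of $V$ depends on $\theta$. The target is $\nabla\alpha(0)$. If input stream $i$ has rate $\lambda_i=\lambda_i^0e^{-\theta_i}$, its $i$th component is $-\lambda_i^0\,\partial\alpha/\partial\lambda_i$. The first ten customers of an $M/M/1$ queue give $N=10$ and $d\le2$.

**Assumption 1.** $|\Phi|\le1$.

A *procedure* makes $n$ runs, each with fresh $(E,V)$, and sees only the outputs. It may choose each $\theta\in\mathbb R^d$ using earlier outputs and its own randomness. It then returns an estimate $\widehat\Delta$. With $|\cdot|$ the Euclidean norm, define
$$R=\inf_{\text{procedures}}\ \sup_{|\Phi|\le1}\ \mathbb E\big|\widehat\Delta-\nabla\alpha(0)\big|^2 .$$
Define $R_{\rm coord}$ in the same way, except that each chosen $\theta$ has at most one nonzero coordinate. This class includes Cor-CFD. Throughout, $N$ is fixed, $d$ may depend on $n$, and $L=\log(n/d^{3/2})$.

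We use two descriptions of the inputs. First, let $S_i=\sum_jE_{ij}$. Changing the mean of stream $i$ from $1$ to $1+z$ has likelihood ratio
$$\ell_z(S_i)=(1+z)^{-N}e^{zS_i/(1+z)}=1+z(S_i-N)+z^2q(S_i)+\cdots,$$
where $q(S)=\frac12\big(S^2-2(N+1)S+N(N+1)\big)$. Direct integration gives, for complex $|z|,|z'|<1$,
$$\mathbb E\,\ell_z\ell_{z'}=(1-zz')^{-N},\qquad\text{and hence}\qquad\mathbb Eq=0,\quad \mathbb Eq^2=N(N+1)/2. \tag{1}$$
Differentiating the likelihood ratio and applying Bessel's inequality gives
$$\partial_i\alpha(0)=\mathbb E[Y(0)(S_i-N)],\qquad|\nabla\alpha(0)|^2\le N\,\mathbb EY(0)^2. \tag{2}$$
Under Assumption 1, the LR estimator (Glynn, 1990) therefore has MSE at most $dN/n$. It needs the $S_i$, so it is not a procedure in our sense.

Second, let $U_i=\log S_i$. A simulator can compute $\theta+U$ from its inputs. The characteristic function $\varphi(\xi)=\Gamma(N+\mathrm i\xi)/\Gamma(N)$ of $U_i$ satisfies
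$$|\varphi(\xi)|^2=\frac{\pi\xi}{\sinh\pi\xi}\prod_{m=1}^{N-1}\Big(1+\frac{\xi^2}{m^2}\Big)\ \ge\ e^{-\pi|\xi|}. \tag{3}$$

## 3 A Pilot-free Weighted FD Estimator

Choose real weights $w_j$ with $\|w\|_1<\infty$ and points $\theta_j(\varepsilon)$ indexed by $\varepsilon\in\{-1,1\}^d$.

**Algorithm 1.** Independently in each of the $n$ runs:

1. Draw $J$ with $\mathbb P(J=j)=|w_j|/\|w\|_1$, and draw $\varepsilon$ uniformly.
2. Simulate at $\theta_J(\varepsilon)$ and record $\|w\|_1\operatorname{sign}(w_J)\,Y(\theta_J(\varepsilon))\,\varepsilon$.

Return the average of the recorded vectors.

If $\mathbb EY^2\le1$ at the points used, then
$$\mathrm{MSE}\le\frac{d\|w\|_1^2}{n}+\Big|\sum_jw_j\,\mathbb E_\varepsilon\big[\varepsilon\,\alpha(\theta_j(\varepsilon))\big]-\nabla\alpha(0)\Big|^2. \tag{4}$$
We now choose the points and weights.

### 3.1 Equally Spaced Nodes

For $T>0$ and $j\in\mathbb Z$, put
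$$x_j=\frac{(j+\frac12)\pi}{T},\qquad m_j=\frac{(-1)^j}{Tx_j^2},\qquad\text{so that}\quad\sum_j|m_j|=T. \tag{5}$$

**Proposition 1.** *Suppose that Assumption 1 holds and $0<a<\pi/2$. With $\theta_j(\varepsilon)=x_j\varepsilon$ and $w_j=m_j$, Algorithm 1 satisfies*
$$\mathrm{MSE}\le\frac{dT^2}{n}+\frac{(\cos a)^{-2Nd}}{(a\sinh aT)^2}.$$
*Moreover, $R_{\rm coord}\le d^2T^2/n+d(\cos a)^{-2N}/(a\sinh aT)^2$.*

This estimator occasionally uses very large perturbations. The next variant changes no input mean by more than 25% and allows unbounded outputs. Logarithms of vectors are taken coordinatewise.

**Proposition 2.** *Suppose that $L\ge1$ and that $\mathbb EY(\theta)^2\le\sigma^2$ whenever every $e^{\theta_i}\in[\frac34,\frac54]$. Take*
$$T=2L,\quad r^2=\min\Big\{\frac14,\frac{\sqrt{L/d}}N\Big\},\quad\theta_j(\varepsilon)=\log\Big(1+\frac r2\,\varepsilon\sin x_j\Big),\quad w_j=\frac{2m_j}r.$$
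*Then Algorithm 1 has MSE at most $64\sigma^2\big(dL^2+N(dL)^{3/2}\big)/n$.*

The estimator does not use $\sigma$. In an initially empty queue, the average system time of $N$ customers is at most the sum of their service times. Proposition 2 therefore gives MSE $O(\log^2n/n)$ for the queueing example.

### 3.2 Conformally Spaced Nodes

When $d/L\to\infty$, averaging over $\varepsilon$ makes the mean response much smoother. In a rescaled squared perturbation $t$, it grows at most like $\exp(L(\operatorname{Im}t)^2/2)$ in the complex plane. We can simulate only at $t\ge0$, and we can tolerate a bias of about $e^{-L/2}$. This suggests seeking a harmonic function that vanishes on $[0,\infty)$ and meets the obstacle $(1+(\operatorname{Im}t)^2)/2$ tangentially along a free boundary.

The solution is parametrized by two holomorphic functions on the strip $\Sigma=\{|\operatorname{Im}s|\le\pi/2\}$:
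$$\tau(s)=\frac2\pi(s\coth s-1),\qquad h(s)=\frac1\pi\Big(2s-\coth s+\frac{s}{\sinh^2s}\Big).$$

**Lemma 1.** *The following statements hold.*

1. *The function $h$ is odd, $h'=\tau'\coth s$, and $h'>0$ on $\mathbb R$. The function $\tau$ is even and nonnegative on $\mathbb R$. It has an odd holomorphic square root $\sqrt\tau$ on $\Sigma$, positive for $s>0$, and*
$$\kappa:=\frac{h'(0)}{(\sqrt\tau)'(0)}=\sqrt{\frac8{3\pi}}.$$
2. *At $s=x+\mathrm i\pi/2$, we have $\tau=\frac2\pi(x\tanh x-1)+\mathrm i\tanh x$ and $\operatorname{Im}h=\frac12\big(1+(\operatorname{Im}\tau)^2\big)$.*
3. *On $\Sigma$, we have $|\operatorname{Im}\tau|\le1$, and $\operatorname{Im}h$ has the sign of $\operatorname{Im}s$. Also, $\operatorname{Re}\tau\to\infty$ uniformly as $|\operatorname{Re}s|\to\infty$.*

We place the nodes at equally spaced values of $h$. For $\delta>0$, use (5) with $T=(1+2\delta)L$, and put
$$\lambda=\Big(\frac{2L}{dN(N+1)}\Big)^{1/4},\quad s_j=h^{-1}(x_j),\quad\theta_j(\varepsilon)=\log\big(1+\lambda\sqrt\tau(s_j)\,\varepsilon\big),\quad w_j=\frac\kappa\lambda m_je^{-\delta L\tau(s_j)}.$$
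Fix $X_0$ such that $\operatorname{Re}\tau\ge2/\delta$ for $|\operatorname{Re}s|\ge X_0$. For large $L$, choose $X\in[X_0,X_0+1]$ with $Th(X)\in\pi\mathbb Z$. Keep only the indices with $|s_j|<X$.

**Proposition 3.** *Suppose that Assumption 1 holds, $L\to\infty$ and $d/L\to\infty$. With these choices, Algorithm 1 satisfies, uniformly over simulators,*
$$\mathrm{MSE}\le\big((1+2\delta)^2+o(1)\big)\,\frac{4\sqrt{2N(N+1)}}{3\pi}\,\frac{(dL)^{3/2}}n.$$

## 4 The Minimax MSE

### 4.1 Constructing Hard Simulators

Given $g:\mathbb R^d\to[-1,1]$, consider the simulator that outputs $\pm1$ with conditional mean $g(\theta+U)$. Its output law is determined by $\alpha(\theta)=\mathbb Eg(\theta+U)$. The following form of the van Trees inequality applies to sequential designs.

**Lemma 2.** *Consider such simulators indexed by $\beta\in[-r,r]^d$. At every admissible $\theta$, suppose that $\alpha_\beta(\theta)$ is continuously differentiable in $\beta$, with $|\alpha_\beta(\theta)|\le A<1$ and $|\nabla_\beta\alpha_\beta(\theta)|^2\le I$. Then every estimator from $n$ runs satisfies*
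$$\sup_\beta\mathbb E|\widehat\beta-\beta|^2\ge\frac{d^2}{nI/(1-A^2)+\pi^2d/r^2}.$$

In low dimension, sums of sinusoids are hard enough. In high dimension, we need a mean that is steep at the origin but reveals little at any distance from it. The next lemma supplies its radial profile.

**Lemma 3.** *Fix $\delta\in(0,1)$. For all large $\Lambda$, there is a real function $W(t)=\int_{-2\Lambda}^{2\Lambda}\widehat W(\xi)e^{-\mathrm i\xi t}\,d\xi$ on $\mathbb R$ such that, as $\Lambda\to\infty$,*
$$W(0)=(1-\delta)\kappa\Lambda+o(1),\qquad\sup_{t\ge0}\sqrt t\,|W(t)|\le1+o(1),\qquad|\widehat W(\xi)|\le C_\delta\Lambda^3e^{\Lambda/2-\xi^2/(2\Lambda)}.$$

To realize a prescribed mean, we undo the smoothing by $U$. Let $\mathcal A$ consist of the functions $f(\theta)=\int e^{\mathrm i\xi\theta}\mathfrak m(d\xi)$ on $\mathbb R$ with $\|f\|=\int e^{\pi|\xi|/2}|\mathfrak m|(d\xi)<\infty$. This is a Banach algebra under pointwise multiplication. Put
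$$\mathcal Df(x)=\int\frac{e^{\mathrm i\xi x}}{\varphi(\xi)}\,\mathfrak m(d\xi).$$
The linear map $\mathcal D$ commutes with complex conjugation. By (3),
$$\mathcal D1=1,\qquad\sup_x|\mathcal Df(x)|\le\|f\|,\qquad\mathbb E\,\mathcal Df(\theta+U_1)=f(\theta). \tag{6}$$

The simulator also needs an accurate unbiased estimate of a squared distance from the origin.

**Lemma 4.** *For each $\nu>2/(N(N+1))$, there are real $a,b\in\mathcal A$ and a constant $C$ such that*
$$a(0)=b(0)=0,\quad a'(0)=1,\quad a^2\le b,\quad \operatorname{Var}\big[\mathcal Db(\theta+U_1)\big]\le\nu+Cb(\theta)\quad(\theta\in\mathbb R).$$

### 4.2 Asymptotic Analysis of the Minimax MSE

These constructions match the estimators of Section 3.

**Theorem 4.** *Fix $N$, and let $L=\log(n/d^{3/2})\to\infty$. For simulators satisfying Assumption 1, observed through independent runs:*

1. *If $d/L\to0$, then $R\sim\dfrac{dL^2}{\pi^2n}$.*
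2. *If $d/L\to\infty$, then $R\sim\dfrac{4\sqrt{2N(N+1)}}{3\pi}\,\dfrac{(dL)^{3/2}}n$.*
3. *For all $d$ and all sufficiently large $L$, the ratio of $R$ to $\big(dL^2+(dL)^{3/2}\big)/n$ lies between positive constants depending only on $N$.*
4. *If $\log d=o(\log n)$, then $R_{\rm coord}\sim\dfrac{d^2L^2}{\pi^2n}$.*

For one parameter, the best worst-case MSE is thus $(1+o(1))\log^2n/(\pi^2n)$. No pilot stage or recycling scheme can lower this constant, and the LR rate is unattainable.

Parts 1 and 4 show that, when $d=o(\log n)$, all $d$ derivatives can be estimated with the same asymptotic MSE per coordinate as a single derivative. Coordinatewise estimation gives up this gain entirely.

The hard simulators depend on $n$ and are not queues. The theorem limits procedures that know only the input structure and the output bound. It does not say that every individual model is this hard.

## 5 Common Random Numbers

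Cor-CFD creates correlation by transforming independent outputs. One can also create it by reusing $(E,V)$ at several parameter values. Under suitable regularity of the sample paths, this yields MSE of order $1/n$ (L'Ecuyer and Perron, 1994). Without such regularity, the worst-case gain is small.

Let $d=1$. Define $R_{\rm path}$ as the minimax MSE under Assumption 1 when each of $n$ independent copies of $(E,V)$ reveals the whole function $\theta\mapsto Y(\theta)$.

**Theorem 5.** *For $d=1$ and fixed $N$,*
$$\frac8{\pi^2}\le\liminf_{n\to\infty}\frac{R_{\rm path}}R\le\limsup_{n\to\infty}\frac{R_{\rm path}}R\le1.$$

Since $8/\pi^2>0.81$, free reuse of every seed saves at most 19% of the asymptotic minimax MSE.

## 6 Conclusions

For bounded simulators with a fixed number of hidden exponential inputs per parameter, we have found the order of the minimax MSE whenever $n/d^{3/2}\to\infty$, and its constant when $d/L$ tends to zero or infinity. The constants for $d\asymp L$ and for $R_{\rm path}$ remain open, as does the effect of CRNs in high dimension. Our limits are taken in a logarithmic parameter and may be approached slowly. We make no claim about performance relative to Cor-CFD at small budgets.

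## References

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19.

Fabian, V. (1967). Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38.

Fox, B. L. and Glynn, P. W. (1989). Replication schemes for limiting expectations. *Probab. Engrg. Inform. Sci.* 3.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Glynn, P. W. (1990). Likelihood ratio gradient estimation for stochastic systems. *Commun. ACM* 33.

Golubev, G. K., Levit, B. Y. and Tsybakov, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* 2.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Lam, H., Li, H. and Zhang, X. (2021). Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. *Oper. Res. Lett.* 49.

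Lam, H., Zhang, X. and Zhang, X. (2023). Enhanced balancing of bias-variance tradeoff in stochastic estimation: a minimax perspective. *Oper. Res.* 71.

L'Ecuyer, P. and Perron, G. (1994). On the convergence rates of IPA and FDC derivative estimators. *Oper. Res.* 42.

Li, H., Lam, H. and Peng, Y. (2026). Near-oracle robustification of finite-difference stochastic gradient estimators via cheap pilot calibration. arXiv:2607.23725.

Liang, G., Liu, G. and Zhang, K. (2024). A correlation-induced finite difference estimator. arXiv:2405.05638.

Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y. and Gasnikov, A. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26.

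Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37.

Spall, J. C. (1997). A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica* 33.

Tian, G. (1990). On a set of polarized Kähler metrics on algebraic manifolds. *J. Differential Geom.* 32.

Zazanis, M. A. and Suri, R. (1993). Convergence rates of finite-difference sensitivity estimates for stochastic systems. *Oper. Res.* 41.

## Appendix A Proofs in Section 3

In the appendices, $C$ denotes constants that may depend on $N$ and on fixed auxiliary choices such as $\delta$ and $\nu$. They never depend on $n$, $d$ or $\theta$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

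### A.1 Proof of Proposition 1

Let $G$ be vector-valued and holomorphic on a neighborhood of $\{|\operatorname{Im}s|\le a\}$, with $|G|\le M$ on that strip. We first show that
$$\Big|G'(0)-\sum_jm_jG(x_j)\Big|\le\frac{M}{a\sinh aT}. \tag{7}$$
The function $G(s)/(s^2\cos Ts)$ has residue $G'(0)$ at $0$ and residue $-m_jG(x_j)$ at $x_j$. Integrate it around the rectangle with sides $\operatorname{Im}s=\pm a$ and $\operatorname{Re}s=\pm k\pi/T$. On the vertical sides $|\cos Ts|\ge1$, so their contribution vanishes as $k\to\infty$. On the horizontal sides $|\cos Ts|\ge\sinh aT$. Since $\int(x^2+a^2)^{-1}dx=\pi/a$, this proves (7).

The density $e^{-\theta}\exp(-e^{-\theta}x)$ on $x>0$ is holomorphic in $\theta$. For $|\operatorname{Im}\theta|<\pi/2$, its $L^1$ norm is $1/\cos(\operatorname{Im}\theta)$. Hence $\alpha$ extends holomorphically, with $|\alpha(\theta)|\le\prod_i(\cos\operatorname{Im}\theta_i)^{-N}$.

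Take $G(s)=\mathbb E_\varepsilon[\varepsilon\,\alpha(s\varepsilon)]$. Then $G'(0)=\nabla\alpha(0)$, and Bessel's inequality gives $|G|\le(\cos a)^{-Nd}$ on the strip. Now (4) and (7) give the first claim.

For the second, draw a coordinate vector $\mathbf e_k$ uniformly, simulate at $x_J\mathbf e_k$, and record $dT\operatorname{sign}(m_J)Y\mathbf e_k$. The second moment is at most $d^2T^2$. Bound the bias by applying (7) to each function $s\mapsto\alpha(s\mathbf e_k)$. ∎

### A.2 Proof of Proposition 2

By scaling, assume $\sigma=1$. Put $\ell_z^\pm=(\ell_z\pm\ell_{-z})/2$, and define for $|z|<1$
$$F_i(z)=\mathbb E\Big[Y(0)\,\ell_z^-(S_i)\prod_{k\ne i}\ell_z^+(S_k)\Big]. \tag{8}$$
The vector function $F$ is holomorphic. For real $z$, a change of measure gives $F(z)=\mathbb E_\varepsilon[\varepsilon\,\alpha(\log(1+z\varepsilon))]$. Also, $F(0)=0$ and $F'(0)=\nabla\alpha(0)$.

Let $x=|z|^2\le\frac14$ and $y=N\operatorname{artanh}x\le\frac{16}{15}Nx$. By (1),
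$$\mathbb E|\ell_z^+|^2=(1-x^2)^{-N/2}\cosh y\le e^{2N^2x^2},\qquad\mathbb E|\ell_z^-|^2=\tanh y\ \mathbb E|\ell_z^+|^2,\qquad\mathbb E\,\ell_z^-\overline{\ell_z^+}=0.$$
The $d$ products multiplying $Y(0)$ in (8) are therefore orthogonal. For $|z|\le r$, Bessel's inequality gives
$$|F(z)|^2\le2Nx\,e^{2dN^2x^2}\le2Nr^2e^{2L}.$$

Apply (7) to $G(s)=F(\frac r2\sin s)$ with $a=1$, noting that $|\sin s|\le\cosh1<2$. The squared bias is at most
$$\frac{8Ne^{2L}}{\sinh^2(2L)}\le13Ne^{-L}=\frac{13Nd^{3/2}}n.$$
The first term in (4) equals $16\max\{4dL^2,N(dL)^{3/2}\}/n$. Adding the two bounds proves the claim. ∎

### A.3 Proof of Lemma 1

Differentiation gives $h'=\tau'\coth s$ and $\tau'=\frac2\pi(\sinh s\cosh s-s)/\sinh^2s$, which is positive for $s>0$. Near zero, $\tau(s)\sim2s^2/(3\pi)$, so $h'(0)=4/(3\pi)$. The function
$$\frac{\tau(s)}{s^2}=\frac4\pi\sum_{k\ge1}\frac1{s^2+k^2\pi^2}$$
has positive real part on $\Sigma$. Thus $\sqrt\tau=s\sqrt{\tau/s^2}$ is well defined, and part 1 follows.

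Part 2 follows from $\coth(x+\mathrm i\pi/2)=\tanh x$ and $\sinh^2(x+\mathrm i\pi/2)=-\cosh^2x$.

As $\operatorname{Re}s\to+\infty$, we have $\tau=\frac2\pi(s-1)+o(1)$ and $h=(2s-1)/\pi+o(1)$. By parity, $\operatorname{Im}\tau$ and $\operatorname{Im}h$ are bounded on $\Sigma$. Both vanish on $\mathbb R$. Part 2 and the maximum principle for bounded harmonic functions on a strip give part 3. ∎

### A.4 Proof of Proposition 3

**Growth of $F$.** Let $F$ be as in (8), and let $u\in\mathbb C^d$ be a unit vector. Then $\sum_iu_iF_i(z)=P'(0)$, where
$$P(\zeta)=\mathbb E\Big[Y(0)\prod_i(1+Z_i)\Big],\qquad Z_i=\ell_z^+(S_i)-1+\zeta u_i\ell_z^-(S_i).$$
The map $z\mapsto\ell_z$ is holomorphic into $L^3$ near zero. For small $z\ne0$ and $|\zeta|=1/|z|$, we therefore have
$$\mathbb EZ_i=0,\qquad\|Z_i-z^2q(S_i)\|_3\le C(|z|^4+|u_i|).$$
Every complex $Z$ satisfies $|1+Z|\le1+\operatorname{Re}Z+\frac12(\operatorname{Im}Z)^2+C|Z|^3$. With (1), this gives
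$$\log\mathbb E|1+Z_i|\le\frac{N(N+1)}4(\operatorname{Im}z^2)^2+C\big(|z|^6+|z|^2|u_i|+|u_i|^2\big).$$
By Assumption 1 and independence, $|P(\zeta)|\le\prod_i\mathbb E|1+Z_i|$. Cauchy's estimate yields
$$|F(z)|\le|z|\exp\Big(\frac{dN(N+1)}4(\operatorname{Im}z^2)^2+C\big(d|z|^6+\sqrt d\,|z|^2+1\big)\Big).$$

Take $z=\lambda\sqrt\tau(s)$, with $s$ in the rectangle $\{s\in\Sigma:|\operatorname{Re}s|\le X\}$. Then $|z|^2=O(\sqrt{L/d})$, so the remainder in the exponent is $o(L)$. Uniformly on the rectangle, $G(s)=F(\lambda\sqrt\tau(s))e^{-\delta L\tau(s)}$ satisfies
$$|G(s)|\le\lambda\exp\big(\tfrac12L(\operatorname{Im}\tau)^2-\delta L\operatorname{Re}\tau+o(L)\big). \tag{9}$$

**Bias.** By Lemma 1, all zeros of $h$ and of $\cos Th$ in $\Sigma$ are real and simple. The residue theorem on the rectangle gives
$$\frac\lambda\kappa\nabla\alpha(0)-\sum_{|s_j|<X}m_jG(s_j)=\frac1{2\pi\mathrm i}\oint\frac{G(s)\,h'(s)}{h(s)^2\cos(Th(s))}\,ds. \tag{10}$$
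The contour has bounded length, and $|h'/h^2|\le C$ on it.

On the horizontal sides, $\operatorname{Re}\tau\ge-2/\pi$ and $|\cos Th|\ge\sinh\big(T(1+(\operatorname{Im}\tau)^2)/2\big)$. Thus (9) gives
$$\Big|\frac G{\cos Th}\Big|\le\lambda\exp\big(-L/2-(1-2/\pi)\delta L+o(L)\big).$$

On the vertical sides, (9) gives $|G|\le\lambda e^{-3L/2+o(L)}$. Write $s=\pm X+\mathrm iy$ there. Lemma 1 and compactness give $|\operatorname{Im}h(s)|\ge|y|/C$ and $|\operatorname{Re}h(s)-h(\pm X)|\le Cy^2$. Now use
$$|\cos Th|^2=\cos^2(T\operatorname{Re}h)+\sinh^2(T\operatorname{Im}h).$$
For $|y|\le1/T$, the first term is $1-o(1)$ because $Th(\pm X)\in\pi\mathbb Z$. For $|y|>1/T$, the second is at least $\sinh^2(1/C)$. So $|\cos Th|$ is bounded away from zero.

Multiplying (10) by $\kappa/\lambda$ shows that the squared bias is $o(e^{-L})=o(d^{3/2}/n)$.

**Variance.** Since $\tau(s_j)\ge0$, we have $\|w\|_1\le\kappa T/\lambda$. The first term in (4) is at most
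$$\frac{d\kappa^2T^2}{n\lambda^2}=(1+2\delta)^2\,\frac8{3\pi}\sqrt{\frac{N(N+1)}2}\ \frac{(dL)^{3/2}}n.\qquad∎$$

## Appendix B Proofs in Section 4

### B.1 Proof of Lemma 2

Give $\beta$ the prior density $\Pi(\beta)=\prod_ir^{-1}\cos^2(\pi\beta_i/(2r))$. It satisfies $\mathbb E|\nabla\log\Pi|^2=\pi^2d/r^2$.

Condition on the procedure's own randomness. The outputs $y\in\{-1,1\}^n$ have probability
$$p_\beta(y)=\prod_{l=1}^n\tfrac12\big(1+y_l\,\alpha_\beta(\theta^{(l)})\big),$$
where $\theta^{(l)}$ depends only on $y_1,\dots,y_{l-1}$. Given $\beta$, the score is a sum of martingale differences, each with second moment at most $I/(1-A^2)$. Hence
$$\mathbb E|\nabla_\beta\log(\Pi p_\beta)|^2\le nI/(1-A^2)+\pi^2d/r^2.$$
Integration by parts gives $\mathbb E[(\widehat\beta-\beta)\cdot\nabla_\beta\log(\Pi p_\beta)]=d$. The Cauchy–Schwarz inequality gives the claimed bound on the Bayes risk. Finally, average over the procedure's randomness. ∎

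### B.2 Proof of Lemma 3

We use the following case of Hörmander (1990, Theorem 4.4.2). If $\phi$ is continuous and subharmonic on $\mathbb C$, and $g$ is smooth with compact support, then $\bar\partial u=g$ has a solution satisfying
$$\int_{\mathbb C}|u|^2e^{-\phi}(1+|t|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-\phi}. \tag{11}$$
The solution is smooth because $g$ is.

**Step 1: a subharmonic weight.** Put $\omega(y)=(1+y^2)/2$ for $|y|\le1$, and $\omega(y)=|y|$ otherwise. This function is convex and continuously differentiable. Let
$$Q=\{\operatorname{Re}s>0,\ 0<\operatorname{Im}s<\pi/2\},\qquad\Omega=\Big\{x+\mathrm iy:\ 0<y<1,\ x>\frac2\pi(y\operatorname{artanh}y-1)\Big\}.$$
The map $\tau$ sends the bottom, left and top sides of $Q$ bijectively onto $[0,\infty)$, $[-2/\pi,0]$ and the curved boundary of $\Omega$, respectively. For the left side, use $\tau(\mathrm iy)=\frac2\pi(y\cot y-1)$. It also sends infinity to infinity. The argument principle, applied to the bounded function $1/(\tau-2\mathrm i)$, shows that $\tau:Q\to\Omega$ is a conformal bijection.

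Define $v(\tau(s))=\operatorname{Im}h(s)$ on $\overline\Omega$. Put $v(t)=\omega(\operatorname{Im}t)$ on the rest of the closed upper half-plane, and extend by $v(\bar t)=v(t)$. On $\Omega$,
$$v_y+\mathrm iv_x=dh/d\tau=\coth s. \tag{12}$$

On the curved boundary, Lemma 1 and (12) give $v=\omega(y)$, $v_y=y$ and $v_x=0$. On $(-2/\pi,0)$, they give $v_y=0$. So $v$ is continuously differentiable off $[0,\infty)$ and piecewise smooth with nonnegative Laplacian. It is therefore subharmonic there. On $[0,\infty)$ it attains its global minimum, zero, so the submean inequality holds there too. Thus $v$ is subharmonic on $\mathbb C$.

We need three further properties:
$$v(t)\le\omega(\operatorname{Im}t), \tag{13}$$
$$|v(t)-v(t')|\le C|t-t'|^{1/2}\quad\text{for }|t-t'|\le1, \tag{14}$$
$$v(t)=(\kappa+o(1))\,|\operatorname{Im}\sqrt t|\quad\text{as }t\to0. \tag{15}$$

For (13), consider the harmonic function $\operatorname{Re}\coth s-\operatorname{Im}\tau(s)$ on $Q$. It is at least $-1$. Its boundary values are nonnegative, apart from the two exceptional points $0$ and $\infty$. The extended maximum principle makes it nonnegative, so $v_y\ge y$ in $\Omega$. Integrating vertically up to the curved boundary gives (13).

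Property (14) follows from $|\nabla v(t)|\le C(1+|t|^{-1/2})$, a consequence of (12). For (15), note that near zero $h$ is a holomorphic function of $\sqrt\tau$, real on the real axis, with derivative $\kappa$ at zero.

**Step 2: a local solution.** Define the entire function
$$f(t)=e^{-\Lambda t}\,\frac{\sin\big((1-\delta)\kappa\Lambda\sqrt t\big)}{\sqrt t}.$$
Write $\sqrt t=y_1+\mathrm iy_2$. By (15), there is $r_0>0$, depending only on $\delta$, such that for $|t|\le2r_0$,
$$v(t)-(1-\delta)\kappa|y_2|+\operatorname{Re}t\ \ge\ \tfrac12\delta\kappa|y_2|+y_1^2-y_2^2\ \ge\ |t|.$$
Since $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$, it follows that
$$|f(t)|\le\kappa\Lambda\,e^{\Lambda(v(t)-|t|)}\qquad(|t|\le2r_0). \tag{16}$$

**Step 3: extension.** Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ on $|t|\le r_0$ and $0$ on $|t|\ge2r_0$. By (16), $|f\bar\partial\chi|\le C\Lambda e^{\Lambda(v-r_0)}$. Apply (11) with $\phi=2\Lambda v$ and $g=f\bar\partial\chi$. Its right side is at most $C\Lambda^2e^{-2r_0\Lambda}$.

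On the disc $D$ with center $t$ and radius $\rho=\Lambda^{-2}$, the Cauchy–Pompeiu formula gives
$$|u(t)|\le C\Big(\rho^{-1}\|u\|_{L^2(D)}+\rho\sup_D|\bar\partial u|\Big).$$
By (14), $\Lambda v$ varies by $O(1)$ on $D$. Hence
$$|u(t)|\le C\Lambda^3(1+|t|^2)\,e^{\Lambda(v(t)-r_0)}. \tag{17}$$

The function $W(t)=(\chi f-u)(t)\,(\sin t/t)^4$ is entire. On $[0,\infty)$ we have $v=0$ and $\sqrt t\,|f(t)|\le1$. Thus (17) gives the first two assertions of the lemma. By (13), (16) and (17),
$$|W(t)|\le\frac{C\Lambda^3}{1+|t|^2}\exp\big(\Lambda\omega(\operatorname{Im}t)+4|\operatorname{Im}t|\big).$$
Replacing $W(t)$ by $\frac12\big(W(t)+\overline{W(\bar t)}\big)$ preserves these properties and makes $W$ real on $\mathbb R$.

**Step 4: the Fourier transform.** Shift the contour in $\widehat W(\xi)=\frac1{2\pi}\int W(t)e^{\mathrm i\xi t}dt$. For every $y\ge0$, this gives
$$|\widehat W(\xi)|\le C\Lambda^3\exp\big(\Lambda\omega(y)+4y-|\xi|y\big).$$
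Letting $y\to\infty$ shows that $\widehat W(\xi)=0$ for $|\xi|>\Lambda+4$. For $|\xi|\le2\Lambda$, take $y=|\xi|/\Lambda$ and use $\omega(y)\le(1+y^2)/2$. Fourier inversion completes the proof. ∎

### B.3 Proof of Lemma 4

For $0<\epsilon\le1$, let $a(\theta)=(e^\theta-1)e^{-\epsilon\theta^2/4}$, which lies in $\mathcal A$. Then $a^2=f_2-2f_1+f_0$, where $f_k(\theta)=e^{k\theta-\epsilon\theta^2/2}$.

The function $1/\varphi$ is entire. The product formula for $\Gamma$ gives $|1/\Gamma(N+k+\mathrm i\xi)|\le Ce^{\pi|\xi|/2}$ for real $k\in[0,2]$. Shifting the contour in the definition of $\mathcal Df_k$ therefore gives, with $Z$ standard normal,
$$\mathcal Df_k(x)=e^{kx}\,\mathbb E\Big[e^{\mathrm i\sqrt\epsilon Zx}\frac{\Gamma(N)}{\Gamma(N+k+\mathrm i\sqrt\epsilon Z)}\Big].$$
This is bounded in modulus by $Ce^{kx}$, uniformly in $\epsilon$. It tends to $e^{kx}\Gamma(N)/\Gamma(N+k)$ as $\epsilon\to0$. By dominated convergence, in $L^2$,
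$$\mathcal D(a^2)(U_1)\longrightarrow\frac{S_1^2}{N(N+1)}-\frac{2S_1}N+1=\frac{2q(S_1)}{N(N+1)}.$$
By (1), the limit has variance $2/(N(N+1))$.

Choose $\epsilon$ and then $\epsilon'>0$ so small that $b=a^2+\epsilon'(1-e^{-\theta^2})$ satisfies $\operatorname{Var}[\mathcal Db(U_1)]<\nu$. The function $\theta\mapsto\operatorname{Var}[\mathcal Db(\theta+U_1)]$ is bounded and continuous, so it is below $\nu$ near zero. Outside that neighborhood, $b$ is bounded away from zero. This proves the variance inequality. ∎

### B.4 Proof of Theorem 4

**Parts 1 and 4.** Suppose that $\log d=o(\log n)$, so that $L\sim\log n$. This holds whenever $d=O(L)$.

For the lower bounds, fix $\delta\in(0,1)$. Put $T=(1-\delta)(\log n)/\pi$ and $r=n^{-(1-\delta)/2}/d$. For $\beta\in[-r,r]^d$, let
$$g_\beta(x)=\sum_i\beta_i\operatorname{Im}\frac{e^{\mathrm iTx_i}}{\varphi(T)}.$$
By (3), $|g_\beta|\le1$. The mean is $\alpha_\beta(\theta)=\sum_i\beta_i\sin T\theta_i$, with gradient $T\beta$ at zero.

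Lemma 2 applies with $A=dr=o(1)$ and $I=d$. For coordinatewise procedures it applies with $I=1$. Since $d/r^2=d^3n^{1-\delta}=o(n)$,
$$R\ge(1-o(1))\frac{dT^2}n,\qquad R_{\rm coord}\ge(1-o(1))\frac{d^2T^2}n.$$
Now let $\delta\downarrow0$.

For the upper bound on $R$, take $T=\big(\frac12\log n+Nd\log\sec a\big)/a$ in Proposition 1. The squared bias is $O(1/n)$. If $d=o(L)$, then $T\sim L/(2a)$, and we let $a\uparrow\pi/2$. For $R_{\rm coord}$, replace $Nd$ by $N$ in this choice of $T$.

**Part 2.** Proposition 3 gives the upper bound. For the lower bound, fix $\delta\in(0,1)$ and $\nu>2/(N(N+1))$. Put
$$\Lambda=(1-\delta)L,\qquad K=\sqrt{\Lambda d\nu},\qquad p=16/\delta,\qquad\mu=\sqrt{\delta/(2p)}.$$
Take $W$ from Lemma 3 and $a,b$ from Lemma 4. Write $\mathbf a(\theta)=(a(\theta_i))_i$ and $B(\theta)=\sum_ib(\theta_i)$, so that $|\mathbf a|^2\le B$.

*Step 1: realizing the mean.* For $\beta\in\mathbb C^d$ and $|\xi|\le2\Lambda$, let $c=(\mu\Lambda+\mathrm i\xi)/K$, and define
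$$P_{\xi,\beta}(x)=\prod_{i=1}^d\mathcal D\big[e^{\mathrm i\beta_ia-cb}\big](x_i),\qquad H_\beta=\int\widehat W(\xi)\,\frac{P_{\xi,\beta}-P_{\xi,-\beta}}{2\mathrm i}\,d\xi .$$
Because $\mathcal A$ is a Banach algebra, $\beta\mapsto H_\beta$ is entire with values in the bounded functions. For real $\beta$, $H_\beta$ is real, since conjugation replaces $\xi$ by $-\xi$ in the integrand. By (6) and independence,
$$\bar\alpha_\beta(\theta):=\mathbb EH_\beta(\theta+U)=\sin\big(\beta\cdot\mathbf a(\theta)\big)\,e^{-\mu\Lambda t}\,W(t),\qquad t=B(\theta)/K.$$
For real $\beta$, Lemmas 3 and 4 give
$$\nabla_\theta\bar\alpha_\beta(0)=W(0)\beta,\qquad|\nabla_\beta\bar\alpha_\beta(\theta)|^2\le Kt\,W(t)^2\le(1+o(1))K. \tag{18}$$

*Step 2: moments.* Let $\mathcal B=[-d^{-1/2},d^{-1/2}]^d$. Consider $\beta=\beta^0+\zeta u$, where $\beta^0\in\mathcal B$, $u$ is a real unit vector, and $\zeta\in\mathbb C$ has $|\zeta|\le d^{-1/4}$. Then
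$$|\beta|\le2,\qquad\max_i|\beta_i|\to0,\qquad|c|=O(\sqrt{\Lambda/d})\to0.$$
All estimates below are uniform in these $\beta$, in $\xi$ and in $\theta\in\mathbb R^d$.

Write the $i$th factor of $P_{\xi,\beta}(\theta+U)$ as $e^{\mathrm i\beta_ia(\theta_i)-cb(\theta_i)}(1+Z_i)$. By (6), $\mathbb EZ_i=0$. Expanding the exponential in $\mathcal A$ gives
$$Z_i=-c\big(\mathcal Db(\theta_i+U_i)-b(\theta_i)\big)+O(|\beta_i|+|c|^2),$$
with a deterministic bound on the remainder. For small $Z$,
$$|1+Z|^p=1+p\operatorname{Re}Z+\frac p2\big((\operatorname{Im}Z)^2+(p-1)(\operatorname{Re}Z)^2\big)+O(|Z|^3).$$
Take expectations, use Lemma 4, and sum the logarithms over $i$. This yields
$$\begin{aligned}\log\|P_{\xi,\beta}(\theta+U)\|_p\le{}&d^{-1/4}\sqrt B-B\operatorname{Re}c+\tfrac12\big((\operatorname{Im}c)^2+p(\operatorname{Re}c)^2\big)(d\nu+CB)\\&+C\big(1+\sqrt d\,|c|+d|c|^3\big).\end{aligned}$$

The second line is $o(\Lambda)$. Since $|c|^2/\operatorname{Re}c\to0$, the terms involving $B$ sum, eventually, to at most
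$$d^{-1/4}\sqrt B-\tfrac12B\operatorname{Re}c\ \le\ \frac1{2\sqrt d\operatorname{Re}c}=o(1).$$
The remaining term equals $\xi^2/(2\Lambda)+\delta\Lambda/4$.

By Lemma 3 and Minkowski's inequality, for large $L$,
$$\|H_\beta(\theta+U)\|_p\le e^{(1/2+\delta/4)\Lambda+o(\Lambda)}\le M:=e^{(1/2-\delta/4)L}. \tag{19}$$
Cauchy's formula in $\zeta$ then gives, for $\beta\in\mathcal B$,
$$\|u\cdot\nabla_\beta H_\beta(\theta+U)\|_p\le d^{1/4}M. \tag{20}$$

*Step 3: bounded outputs.* Fix a continuously differentiable $\psi:\mathbb R\to[-1,1]$ with $0\le\psi'\le1$ and $\psi(x)=x$ for $|x|\le\frac12$. Put $\eta=e^{-L/2}$. For $\beta\in\mathcal B$, use the simulator with $g_\beta=\psi(\eta H_\beta)$, and call its mean $\alpha_\beta$.

By (19), $|\alpha_\beta|\le\eta M=o(1)$. By Markov's inequality, the event $\mathcal E=\{|\eta H_\beta(\theta+U)|>\frac12\}$ has probability at most $(2\eta M)^p=2^pe^{-4L}$. Hence, by (20),
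$$|u\cdot\nabla_\beta(\alpha_\beta-\eta\bar\alpha_\beta)(\theta)|\le\eta\,d^{1/4}M\,\mathbb P(\mathcal E)^{1/2}=o(\eta\sqrt K).$$
Next apply (2) to $g_\beta-\eta H_\beta$. Hölder's inequality and (19) give
$$|\nabla_\theta\alpha_\beta(0)-\eta W(0)\beta|\le\sqrt N\,\eta M\,\mathbb P(\mathcal E)^{1/4}=o(\eta). \tag{21}$$

*Step 4: information.* By (18) and Step 3, Lemma 2 applies with $r=d^{-1/2}$, $A=o(1)$ and $I=(1+o(1))\eta^2K$. Since $n\eta^2K=d^2\sqrt{\Lambda\nu}$ and $d/r^2=d^2$,
$$\sup_{\beta\in\mathcal B}\mathbb E|\widehat\beta-\beta|^2\ge\frac{1-o(1)}{\sqrt{\Lambda\nu}}.$$
Apply this to $\widehat\beta=\widehat\Delta/(\eta W(0))$. The resulting root MSE has order $\eta\Lambda^{3/4}$, so the error in (21) is negligible. Therefore
$$R\ge(1-o(1))\frac{\eta^2W(0)^2}{\sqrt{\Lambda\nu}}=(1-o(1))\,(1-\delta)^{7/2}\,\frac{8}{3\pi\sqrt\nu}\,\frac{(dL)^{3/2}}n.$$
Let $\delta\downarrow0$ and $\nu\downarrow2/(N(N+1))$.

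**Part 3.** Part 2 holds along every sequence satisfying its conditions. Hence there is $A_0$, depending only on $N$, such that its two sides are within a factor of two whenever $L\ge A_0$ and $d\ge A_0L$.

For $d\le A_0L$, the lower bound proved for part 1 still applies. Its upper bound with $a=1$ has $T=O(L)$. Thus $R$ has order $dL^2/n$ in this range. Together, the two ranges give the claim. ∎

## Appendix C Proof of Theorem 5

A path can reproduce a run at any chosen parameter, so $R_{\rm path}\le R$.

For the lower bound, fix $\delta\in(0,1)$. Put $T=(1-\delta)(\log n)/\pi$ and write $\varphi(T)=\rho e^{\mathrm i\vartheta}$ with $\rho>0$. By (3),
$$n\rho^2\ge n^\delta\to\infty,\qquad\sum_{j\ge2}j\,|\varphi(jT)|=o(\rho). \tag{22}$$
For $|\beta-\pi/2|\le\delta$, consider the simulator
$$Y(\theta)=\operatorname{sign}\sin\big(T(\theta+U)-\vartheta+\beta\big).$$

Its whole path is a function of $\Psi=TU-\vartheta+\beta$ modulo $2\pi$. Relative to the uniform law on the circle, $\Psi$ has density
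$$p_\beta(x)=1+2\sum_{j\ge1}\operatorname{Re}\big(e^{\mathrm ij(\beta-\vartheta-x)}\varphi(jT)\big).$$
By (22), $p_\beta=1+o(1)$ and $\partial_\beta p_\beta(x)=2\rho\sin(x-\beta)+o(\rho)$, uniformly. The Fisher information of $\Psi$ is thus at most $I=(2+o(1))\rho^2$.

The series $\operatorname{sign}\sin x=\frac4\pi\sum_{j\text{ odd}}j^{-1}\sin jx$, over positive odd $j$, has bounded partial sums. Taking expectations and differentiating, as (22) permits, gives
$$D(\beta):=\alpha_\beta'(0)=\frac{4T}\pi\sum_{j\text{ odd}}\operatorname{Re}\big(e^{\mathrm ij(\beta-\vartheta)}\varphi(jT)\big),\qquad D'(\beta)=-\frac{4T\rho}\pi\big(\sin\beta+o(1)\big).$$

We use the van Trees inequality for a smooth function of a scalar parameter, with the squared-cosine prior (Gill and Levit, 1995). For $n$ independent observations from a smooth positive density with Fisher information at most $I$, on a parameter interval of half-length $\delta$, it states that
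$$\sup_\beta\mathbb E\big(\widehat\Delta-D(\beta)\big)^2\ge\frac{\min_\beta|D'(\beta)|^2}{nI+\pi^2/\delta^2}.$$
By (22), the right side is at least $(1-o(1))\,8T^2\cos^2\delta/(\pi^2n)$. Letting $\delta\downarrow0$ gives
$$\liminf_{n\to\infty}\frac{nR_{\rm path}}{\log^2n}\ge\frac8{\pi^4}.$$
Dividing by the asymptotic value of $R$ in Theorem 4 completes the proof. ∎
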